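# The price of weak convergence in spectral regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak error estimates for inverse problems test the reconstruction against one function at a time. With $n$ noisy samples they can reach the rate $n^{-1/2}$ without source conditions, but they do not imply that the reconstructions converge weakly. We determine which rates are compatible with weak convergence, for test functions in the range of the adjoint. We consider an injective operator with bounded feature map and singular values $\sigma_j$, Gaussian noise, and nodes satisfying a two-sided sampling inequality. Some method converges weakly almost surely and has weak rate $\rho_n\ge n^{-1/2}$ if and only if $\sum_{\sigma_j>C\rho_n}\sigma_j^{-2}=O(n)$ for some $C$. We then compute the minimax weak error of reconstructions of prescribed norm over a ball of solutions. For test functions generated by the semi-discrete adjoint, an explicit formula gives this error, for arbitrary nodes, up to an absolute constant times the noise level over $\sqrt n$. A new spectral filter attains it. For equidistributed nodes and power-law singular values we obtain the exact asymptotic constant.

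## 1 Introduction

In an ill-posed problem $Af=g$, the norm error of a regularized solution decays at a guaranteed rate only under a source condition. Guastavino, Santin, Marchetti and Benvenuto [1] proposed to measure instead the weak error $\mathbb E|\langle\psi,\hat f_n-f\rangle|$ for suitable test functions $\psi$. Using sampling inequalities [2, 3], they derived bounds for spectral regularization that need no assumption on $f$. For $\psi$ in the range of $A^*$ the rate $n^{-1/2}$ can be reached. For Tikhonov regularization with Sobolev kernels, Tuo and Zou [4] identified the best parameter for linear functionals, and observed that it is smaller than the best one for the $L_2$ error.

A weakly convergent sequence is bounded, whereas an estimate on a dense set of test functions does not control $\|\hat f_n\|$. This leads to the following question.

> *Which weak rates can be attained by reconstructions that actually converge weakly, and what is the least weak error of a reconstruction of given norm?*

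We answer it for Gaussian noise and test functions in the range of the adjoint. The lower bounds apply to all measurable methods, and spectral methods with a data-driven parameter attain them.

1. Under a two-sided sampling inequality, we characterize the admissible rates by the singular values (Theorem 1). For kernels of Sobolev smoothness $\tau$ in dimension $d$, the best rate is $n^{-\tau/(2\tau+d)}$, and no choice of nodes improves it. For Gaussian deconvolution on a cube with quasi-uniform nodes, $n^{-1/2}$ is admissible exactly when $d=1$.
2. For test functions generated by the semi-discrete adjoint, we compute the minimax weak error under a norm constraint, up to an additive term of parametric order with an absolute constant (Theorem 2). No assumption on the spectrum or the nodes is needed.
3. For equidistributed nodes and power-law singular values, we derive the exact asymptotic constant (Theorem 3).

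Related conflicts between local and global accuracy are known in statistics. Bickel and Ritov [5] showed that a rate-optimal estimator cannot also be efficient for very large classes of functionals. Cai, Low and Zhao [6] found a logarithmic conflict between pointwise and integrated risk. Hoeffding [7] studied the obstruction to unbiased estimators with values in the parameter set. Low [8] determined the bias–variance trade-off for a single functional, and Derumigny and Schmidt-Hieber [9] bounded the integrated trade-off over Sobolev balls from below, up to constant factors.

These results concern a single functional or orders of magnitude, and impose their conditions uniformly over a class. Theorem 1 assumes no uniformity in $f$ or $\psi$ and covers general spectra. Theorem 2 is a non-asymptotic counterpart, for the weak error, of Pinsker's theorem [10]. To our knowledge both are new.

Section 2 fixes the setting, Section 3 states the results, and Section 4 treats examples, including those of [1]. The proofs are in Sections 5 and 6, and Section 7 concludes.

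## 2 Mathematical setup

### 2.1 Semi-discrete inverse problems

Let $\mathcal H_1$ be an infinite-dimensional separable real Hilbert space and $\mathcal X$ a probability space. Let $\phi:\mathcal X\to\mathcal H_1$ be measurable with $\|\phi_x\|\le\kappa$, and put
$$(Af)(x)=\langle f,\phi_x\rangle .$$
We assume that $A:\mathcal H_1\to L_2(\mathcal X)$ is injective, and denote its singular values by $\sigma_1\ge\sigma_2\ge\dots>0$. Its range is the reproducing kernel Hilbert space $\mathcal H_K$ of $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$, with $\|Af\|_K=\|f\|$.

Given deterministic nodes $\mathcal X_n=\{x_1,\dots,x_n\}$, let $A_nf=((Af)(x_i))_{i\le n}$. We equip $\mathbb R^n$ with $\|u\|_n^2=n^{-1}\sum u_i^2$ and assume $A_n\neq0$. The data are
$$y^\delta=A_nf+\delta,\qquad \delta_i\sim N(0,\nu^2)\text{ independent},$$
where $\nu>0$ is known. We set $\varepsilon=\nu/\sqrt n$. A *reconstruction* is a Borel function of $y^\delta$ with values in $\mathcal H_1$, and a *method* is a sequence $(\hat f_n)$ of reconstructions. The dependence between the data for different $n$ is arbitrary.

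Let $t_1\ge\dots\ge t_m>0$ be the nonzero eigenvalues of $A_n^*A_n$, with orthonormal eigenvectors $v_j$, and put $t_j=0$ for $j>m$. These quantities depend on $n$, and $\sum t_j\le\kappa^2$. For $j\le m$ write $f_j=\langle f,v_j\rangle$. Then
$$z_j:=t_j^{-1}\langle y^\delta,A_nv_j\rangle_n=f_j+e_j\xi_j,\qquad e_j^2=\varepsilon^2/t_j,$$
with independent standard Gaussian variables $\xi_j$.

### 2.2 Sampling inequalities

We write $\|g\|_n$ for the norm of the vector of samples of $g$.

**Assumption 1.** There are $\beta\ge1$ and $\omega_n=O(n^{-1/2})$ such that, for all $g\in\mathcal H_K$,
$$\|g\|_{L_2}\le\beta\|g\|_n+\omega_n\|g\|_K,\qquad \|g\|_n\le\beta\|g\|_{L_2}+\omega_n\|g\|_K .$$
We call the nodes *equidistributed* if this holds for every $\beta>1$, with $\omega_n$ depending on $\beta$.

**Lemma 1.** *Under Assumption 1:*

*(a) $\sigma_j\le\beta\sqrt{t_j}+\omega_n$ and $\sqrt{t_j}\le\beta\sigma_j+\omega_n$ for all $j$.*

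*(b) If $\|u\|_{L_2}\le1$, then $A^*u=\beta A_n^*u'+\omega_nv'$ for some $\|u'\|_n\le1$ and $\|v'\|\le1$.*

*Proof.* Part (a) is the min–max principle. The set of vectors $\beta A_n^*u'+\omega_nv'$ is closed and convex, with support function $v\mapsto\beta\|A_nv\|_n+\omega_n\|v\|$. This dominates $\langle A^*u,v\rangle$, so (b) follows by separation. ∎

### 2.3 A spectral filter with a norm constraint

Fix $R,M>0$, which will bound the solution and the reconstruction, respectively. For $\lambda>0$, $\mu>\mu_0(\lambda):=\lambda t_1/(\lambda+t_1)$ and $0<t\le t_1$, define
$$D(t)=\mu(t+\lambda)-\lambda t>0,\qquad w_{\lambda,\mu}(t)=\frac{(t-\mu)_+}{t+\sqrt{D(t)}} .$$
For $\mu=\lambda$ this is $(t-\lambda)_+/(t+\lambda)$. As $\lambda\to0$ with $\mu$ fixed, it tends to Pinsker's filter $(1-\sqrt{\mu/t})_+$. Put
$$F(\lambda,\mu)=\mu R^2-\lambda M^2+\lambda\sum_{j\le m}w_{\lambda,\mu}(t_j)^2e_j^2 .$$
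Lemma 4 shows that $F(\lambda,\cdot)$ has a unique minimizer $\mu(\lambda)$. We define
$$\Phi(\lambda)=F(\lambda,\mu(\lambda)),\qquad \Lambda_n^2=\sup_{\lambda>0}\Phi(\lambda). \tag{1}$$
The number $\Lambda_n\ge0$ depends only on $R$, $M$, $\varepsilon$ and the eigenvalues of the normalized kernel matrix.

The associated spectral reconstruction is
$$\hat f_\lambda=\sum_{j\le m}w_{\lambda,\mu(\lambda)}(t_j)\,z_jv_j,\qquad \hat f_0=\sum_{j\le m}z_jv_j .$$
As in Ivanov's method of quasi-solutions [11], we choose the parameter from the norm:
$$\hat\lambda=\min\{\lambda\ge0:\|\hat f_\lambda\|\le M\}. \tag{2}$$

## 3 Main results

### 3.1 Rates compatible with weak convergence

A method has *weak rate* $\rho_n$ if
$$\mathbb E_f|\langle\psi,\hat f_n-f\rangle|=O(\rho_n)\qquad\text{for every }f\in\mathcal H_1,\ \psi\in\operatorname{Ran}(A^*).$$
The constant may depend on $f$ and $\psi$ in any way.

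**Theorem 1.** *Let Assumption 1 hold and let $\rho_n\ge n^{-1/2}$. The following are equivalent.*

*(i) Some method has weak rate $\rho_n$ and, for every $f$, converges weakly to $f$ almost surely.*

*(ii) Some method has weak rate $\rho_n$ and, for every $f$, has norms bounded in probability.*

*(iii) There is $C>0$ such that $\sum_{\sigma_j>C\rho_n}\sigma_j^{-2}=O(n)$.*

*The method in (i) can be taken to be a spectral cut-off with a data-driven level. Moreover, for arbitrary nodes and without Assumption 1, (ii) implies*
$$\sum_{j:\ \sigma_j>C\rho_n}t_j^{-1}=O(n)\quad\text{for some }C>0. \tag{3}$$

**Corollary 1.** *Under Assumption 1, the rate $n^{-1/2}$ is compatible with almost sure weak convergence if and only if the number of singular values in $(s,2s]$ is bounded uniformly in $s>0$. If $\sigma_j\asymp j^{-\alpha}$, the best compatible rate is $n^{-\alpha/(2\alpha+1)}$.*

*Proof.* For $\rho_n=n^{-1/2}$, condition (iii) says that $\sum_{\sigma_j>s}\sigma_j^{-2}=O(s^{-2})$. Each singular value in $(s,2s]$ contributes at least $1/(4s^2)$, and the converse follows by summing a geometric series. In the second case the sum has order $s^{-2-1/\alpha}$. ∎

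**Remark 1.** Without the convergence requirement, Assumption 1 always allows the rate $n^{-1/2}$. Take the Tikhonov solution $(A_n^*A_n+1/n)^{-1}A_n^*y^\delta$ and $\psi=A^*u$ with $\|u\|_{L_2}\le1$. By Lemma 1(b), the bias is at most $(\beta/(2\sqrt n)+\omega_n)\|f\|$ and the standard deviation is at most $\beta\varepsilon+\omega_n\nu/2$.

No faster rate holds uniformly on a ball of solutions, because the data distributions for $f=\pm n^{-1/2}\psi$ have bounded Kullback–Leibler divergence. In particular, the exponent $2/3$ stated for trace-class operators in [1, Corollary 1] cannot hold uniformly on a ball. We do not use the estimates of [1].

### 3.2 The weak error of bounded reconstructions

We call a reconstruction *$M$-bounded* if $\mathbb E_f\|\hat f\|^2\le M^2$ whenever $\|f\|\le R$.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for all nodes and all $\nu,R,M>0$.*

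*(a) The reconstruction (2) satisfies $\|\hat f_{\hat\lambda}\|\le M$ for all data, and*
$$\sup_{\|f\|\le R}\ \sup_{\|u\|_n\le1}\mathbb E_f|\langle A_n^*u,\hat f_{\hat\lambda}-f\rangle|\le\Lambda_n+9\varepsilon .$$

*(b) Every $M$-bounded reconstruction satisfies*
$$\sup_{\|f\|\le R}\ \sup_{\|u\|_n\le1}\mathbb E_f|\langle A_n^*u,\hat f-f\rangle|\ \ge\ \sup_{\|f\|\le R}\|A_n(\mathbb E_f\hat f-f)\|_n\ \ge\ \Lambda_n-C_0\varepsilon .$$

The order of the remainder cannot be improved in general. For $m=1$, $t_1=1$ and $M=2R\ge2\varepsilon$ we have $\Lambda_n=0$, while the two solutions $\pm\varepsilon v_1$ force an error of order $\varepsilon$.

Sampling inequalities transfer the result to the test functions of [1]. Let
$$W_n=\inf_{\hat f\ M\text{-bounded}}\ \sup_{\|f\|\le R}\ \sup_{\|u\|_{L_2}\le1}\mathbb E_f|\langle A^*u,\hat f-f\rangle| .$$
Under Assumption 1,
$$\beta^{-1}\big(\Lambda_n-C_0\varepsilon-\omega_n(R+M)\big)\le W_n\le\beta(\Lambda_n+9\varepsilon)+\omega_n(R+M). \tag{4}$$
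The upper bound follows from part (a) and Lemma 1(b). For the lower bound, apply Assumption 1 to $g=A(\mathbb E_f\hat f-f)$, which satisfies $\|g\|_K\le R+M$.

**Theorem 3.** *Let the nodes be equidistributed, let $\sigma_j\sim cj^{-\alpha}$, and fix $\nu>0$ and $M\ge R>0$. Put $p=1/(2\alpha)$ and*
$$H(r)=rp\int_1^\infty\Big(\frac{t-1}{t+\sqrt{(1-r)t+r}}\Big)^2\frac{dt}{t^{2+p}},$$
$$P^2=(1+p)\,p^{-\frac p{1+p}}\max_{0\le r\le R^2/M^2}\big[(R^2-rM^2)^pH(r)\big]^{\frac1{1+p}} .$$
*Then, as $n\to\infty$,*
$$W_n\sim P\,\Big(\frac{c^{1/\alpha}\nu^2}{n}\Big)^{\frac{\alpha}{2\alpha+1}},$$
*and the reconstruction (2) attains this asymptotic value.*

## 4 Applications

In this section $\mathcal X\subset\mathbb R^d$ is a bounded Lipschitz domain, or its closure, with normalized Lebesgue measure, and $\tau>d/2$. We use the following case of [3, Theorem 4.1]. If the fill distance $h$ of $\mathcal X_n$ is small enough, then every $g\in W_2^\tau(\mathcal X)$ satisfies
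$$\|g\|_{L_2}\le C\big(h^\tau\|g\|_{W_2^\tau}+h^{d/2}\sqrt n\,\|g\|_n\big),\qquad \|g\|_{L_\infty}\le C\big(h^{\tau-d/2}\|g\|_{W_2^\tau}+\sqrt n\,\|g\|_n\big). \tag{5}$$

**Lemma 2.** *Suppose that $\mathcal H_K\hookrightarrow W_2^\tau(\mathcal X)$. Quasi-uniform nodes satisfy Assumption 1. The nodes are equidistributed if there is one in each cell of a partition of $\mathcal X$ into $n$ cells of equal measure and diameter $O(n^{-1/d})$.*

*Proof.* Extend $g$ to $\mathbb R^d$ by Stein's operator, which is bounded on both $L_2$ and $W_2^\tau$. For quasi-uniform nodes, $h$ and the separation distance $q$ have order $n^{-1/d}$. The first inequality of Assumption 1 then follows from (5), with $\omega_n=O(n^{-\tau/d})$. For the second, sum the scaled Sobolev inequality
$$g(x_i)^2\le Cq^{-d}\big(\|g\|_{L_2(B_i)}^2+q^{2\tau}|g|_{W_2^\tau(B_i)}^2\big)$$
over the disjoint balls $B_i=B(x_i,q)$.

For a partition with maximal diameter $h$, the difference $|\|g\|_n-\|g\|_{L_2}|$ is at most the root mean square of the oscillations of $g$ on the cells. The balls $B(x_i,h)$ have bounded overlap. The scaled Sobolev–Poincaré inequality therefore bounds this quantity by $C(h|g|_{W_2^1}+h^\tau|g|_{W_2^\tau})$, with the first term absent if $\tau\le1$. By interpolation, this is at most $\eta\|g\|_{L_2}+C_\eta h^\tau\|g\|_{W_2^\tau}$ for every $\eta>0$. ∎

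### 4.1 Limited regularity

**Corollary 2.** *Let $\mathcal H_K=W_2^\tau(\mathcal X)$ with equivalent norms. For any nodes, a method whose norms are bounded in probability for every $f$ can have weak rate $\rho_n$ only if $\rho_n\ge c_1n^{-\tau/(2\tau+d)}$ for some $c_1>0$ and all large $n$. For quasi-uniform nodes, an almost surely weakly convergent method attains this rate.*

*Proof.* It is classical that $\sigma_j\asymp j^{-\tau/d}$, so the second claim follows from Corollary 1.

For the first, let $V$ be spanned by the features of $k$ auxiliary quasi-uniform points. By (5), $\operatorname{dist}(\phi_x,V)\le Ck^{1/2-\tau/d}$ for all $x$. Hence, for arbitrary nodes,
$$kt_{2k}\le\sum_{j>k}t_j\le\frac1n\sum_i\operatorname{dist}(\phi_{x_i},V)^2\le Ck^{1-2\tau/d}.$$
We may replace $\rho_n$ by $\max(\rho_n,n^{-1/2})$. With $N=\#\{j:\sigma_j>C\rho_n\}$, condition (3) gives $N^{1+2\tau/d}=O(n)$. Since $C\rho_n\ge\sigma_{N+1}$, the claim follows. ∎

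Thus every method with weak rate $n^{-1/2}$ fails to converge weakly almost surely for some $f$.

For numerical differentiation, $Af(x)=\int_0^xf$ on $[0,1]$ and $\sigma_j\sim1/(\pi j)$. The nodes $i/n$ are equidistributed. For $M=R$, Theorem 3 gives
$$W_n\sim\sqrt3\,\Big(\frac{JR\nu^2}{2\pi n}\Big)^{1/3},\qquad J=\max_{0\le r\le1}r\sqrt{1-r}\int_0^1\frac{x^2(1-x^2)^2\,dx}{\big(1+x\sqrt{1-r+rx^2}\big)^2}.$$
Numerically, $J\approx0.015$, so $W_n\approx0.23\,(R\nu^2/n)^{1/3}$. In the corresponding white noise model, Pinsker's minimax $L_2$ error for $g$ is about $0.65\,(R\nu^2/n)^{1/3}$. For bounded reconstructions, testing improves the constant but not the exponent.

### 4.2 Infinitely smooth kernels

Convolution with a Gaussian, observed on $\mathcal X=[-a,a]^d$, leads after scaling to $K(x,x')=e^{-|x-x'|^2/2}$.

**Corollary 3.** *For this kernel and quasi-uniform nodes, the weak rate $n^{-1/2}$ is compatible with almost sure weak convergence if and only if $d=1$.*

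*Proof.* Lemma 2 gives Assumption 1, so we apply Corollary 1. The singular values depend only on $K$.

For $d=1$ we may take $\mathcal H_1=\ell_2$, with basis $(b_k)_{k\ge0}$ and $Ab_k=e^{-x^2/2}x^k/\sqrt{k!}$. Then $Ab_k=x\,Ab_{k-1}/\sqrt k$. For an integer $k_0\ge4a^2$, it follows that $A$ differs by an operator of rank at most $k_0$ from $XAS$. Here $X$ is multiplication by $x$, and $S$ is a weighted shift with $\|S\|\le k_0^{-1/2}$. This displacement argument, in the spirit of [12], gives $\sigma_{j+k_0}\le\sigma_j/2$. So each interval $(s,2s]$ contains at most $k_0$ singular values.

By expansion in Legendre polynomials, the coefficient vector of a polynomial of degree less than $j$ has norm at most $C^j$ times its $L_2$ norm. Hence $\sigma_j\ge C^{-j}/\sqrt{j!}$ for $d=1$. In dimension $d\ge2$ the singular values are $d$-fold products of these, so at least $j^d$ of them exceed $e^{-Cj\log j}$. A bounded number in each interval $(s,2s]$ would allow only $O(j\log j)$. ∎

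## 5 Proof of the characterization of rates

Statement (i) implies (ii) by the uniform boundedness principle. We prove the other two implications.

### 5.1 Necessity

Assume (ii), with arbitrary nodes. For $k\in\mathbb N$, let $\mathcal F_k$ be the set of pairs $(f,u)\in\mathcal H_1\times L_2$ such that, for all $n\ge k$,
$$\mathbb P_f(\|\hat f_n\|\le k)\ge\tfrac12,\qquad \mathbb E_f|\langle A^*u,\hat f_n-f\rangle|\le k\rho_n .$$
The probability is continuous in $f$, and the expectation is lower semicontinuous in $(f,u)$ by Fatou's lemma. Thus the sets $\mathcal F_k$ are closed, and they cover the space. By Baire's theorem, some $\mathcal F_k$ contains a product of closed balls $B(f_0,r)\times B(u_0,r)$. Writing $ru=(u_0+ru)-u_0$, we get
$$\mathbb E_f|\langle A^*u,\hat f_n-f\rangle|\le2k\rho_n/r\qquad(f\in B(f_0,r),\ \|u\|_{L_2}\le1,\ n\ge k).$$

Fix $n\ge k$. Let $G=\{\|\hat f_n\|\le k\}$ and $b(f)=\mathbb E_f[\hat f_n\mid G]-f$. Then $\|Ab(f)\|_{L_2}\le4k\rho_n/r$ on $B(f_0,r)$.

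Put $C=16\pi k/r^2$ and $N=\#\{j:\sigma_j>C\rho_n\}$, and assume $N\ge1$. In the span of the first $N$ right singular vectors of $A$, choose an orthonormal basis $p_1,\dots,p_N$ that diagonalizes $\|A_n\cdot\|_n^2$ in decreasing order. By the min–max principle, $\|A_np_j\|_n^2\le t_j$. With $b_j=\langle b,p_j\rangle$ we also have
$$\Big(\sum_{j\le N}b_j(f)^2\Big)^{1/2}\le\frac{\|Ab(f)\|_{L_2}}{C\rho_n}\le\frac r{4\pi}. \tag{6}$$

Take any positive numbers $d_j$ with $d_j^2t_j\le\varepsilon^2$, and let $V=\sum_{j\le N}d_j^2$. The score $Y_j$ of the data in the direction $p_j$ has variance $\|A_np_j\|_n^2/\varepsilon^2$, so $\mathbb E_f[Y_j^2\mid G]\le2/d_j^2$. Differentiating in this direction gives
$$1+\partial_jb_j=\operatorname{Cov}_f(\langle\hat f_n,p_j\rangle,Y_j\mid G).$$
The Cauchy–Schwarz inequality then yields
$$\sum_{j\le N}d_j^2(1+2\partial_jb_j)\le\sum_{j\le N}d_j^2(1+\partial_jb_j)^2\le2k^2 .$$

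Average over $f=f_0+\sum\zeta_jp_j$, where the $\zeta_j$ are independent with density $l_j^{-1}\cos^2(\pi\zeta/(2l_j))$ on $[-l_j,l_j]$, and $l_j=rd_j/\sqrt V$. This prior is supported in $B(f_0,r)$, and its $j$-th Fisher information is $\pi^2/l_j^2$. Integration by parts and (6) give
$$V-2k^2\le\frac{2\pi\sqrt V}{r}\sum_{j\le N}d_j(\mathbb Eb_j^2)^{1/2}\le\frac V2 .$$
Hence $V\le4k^2$ for every admissible choice of the $d_j$, which proves (3).

Under Assumption 1, Lemma 1(a) shows that $t_j\le C'\sigma_j^2$ whenever $\sigma_j>C\rho_n$. So (iii) follows.

### 5.2 Sufficiency

The next lemma is also used in Section 6.

**Lemma 3.** *Let $\hat f=\sum_jw_jz_jv_j$, where $1\ge w_1\ge\dots\ge w_m\ge0$ may depend on the data. For $\|u\|_n\le1$,*
$$\mathbb E|\langle A_n^*u,\hat f-f\rangle|\le\mathbb E\Big(\sum_jt_j(1-w_j)^2f_j^2\Big)^{1/2}+2\varepsilon .$$

*Proof.* Write $A_n^*u=\sum c_j\sqrt{t_j}\,v_j$ with $\sum c_j^2\le1$. The error equals
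$$-\sum c_j\sqrt{t_j}(1-w_j)f_j+\varepsilon\sum c_jw_j\xi_j .$$
Apply Cauchy–Schwarz to the first sum. By Abel summation, the second sum has modulus at most $\max_k|\sum_{j\le k}c_j\xi_j|$. This has expectation at most $2$ by Doob's inequality. ∎

Assume (iii). By Lemma 1(a), if $C_1$ is large and $\sqrt{t_j}>\eta_n:=C_1\rho_n$, then $\sigma_j>\max(C\rho_n,2\omega_n)$ and $\sqrt{t_j}\ge\sigma_j/(2\beta)$. Hence
$$V_0:=\sup_n\sum_{t_j>\eta_n^2}e_j^2<\infty .$$
Put $L=1+\sqrt{V_0+1}$ and $k_n=\#\{j:t_j>n^{-1/4}\}$. Let $\hat k$ be the largest $k\in\{k_n,\dots,m\}$ with $\sum_{k_n<j\le k}z_j^2\le L^2$, and set
$$\hat f_n=\sum_{j\le\hat k}z_jv_j .$$

*Weak convergence.* Let $Q_n$ be the orthogonal projection onto $\{v_1,\dots,v_{k_n}\}^\perp$. Lemma 1(b) gives $\|Q_nA^*\|\le\beta n^{-1/8}+\omega_n$. Since $A^*$ has dense range, $Q_n\to0$ strongly.

The Gaussian vector $\zeta_n=\sum_{j\le k_n}e_j\xi_jv_j$ satisfies
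$$\mathbb E\|\zeta_n\|^2\le\varepsilon^2\sqrt n\sum t_j\le\nu^2\kappa^2n^{-1/2}.$$
The sixth moments of $\|\zeta_n\|$ are therefore summable, and $\zeta_n\to0$ almost surely. For all $\psi\in\mathcal H_1$ simultaneously,
$$|\langle\psi,\hat f_n-f\rangle|\le\|\psi\|\,\|\zeta_n\|+\|Q_n\psi\|(L+\|f\|).$$
Thus $\hat f_n\rightharpoonup f$ almost surely. Also $\mathbb E\|\hat f_n-f\|=O(1)$.

*Weak rate.* Let $n$ be so large that $\|Q_nf\|\le1$, and let $s\ge\eta_n$. If $t_{\hat k+1}>s^2$, the definition of $\hat k$ and the triangle inequality give
$$\sum_{t_j>s^2}e_j^2\xi_j^2>(L-1)^2=V_0+1 .$$
This sum has mean at most $V_0$ and variance at most $2V_0\varepsilon^2/s^2$. By Chebyshev's inequality and integration in $s$,
$$\mathbb E\sqrt{t_{\hat k+1}}\le\eta_n+2V_0\varepsilon^2/\eta_n=O(\rho_n).$$
For $\|u\|_{L_2}\le1$, Lemmas 1(b) and 3 now give
$$\mathbb E|\langle A^*u,\hat f_n-f\rangle|\le\beta\big(\|f\|\,\mathbb E\sqrt{t_{\hat k+1}}+2\varepsilon\big)+\omega_n\mathbb E\|\hat f_n-f\|=O(\rho_n).$$
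This completes the proof of Theorem 1. ∎

## 6 Proof of the minimax bounds

We write $\Lambda=\Lambda_n$, $w_j=w_{\lambda,\mu}(t_j)$ and $D_j=D(t_j)$.

### 6.1 Properties of the filter

The value $w_{\lambda,\mu}(t)$ is the least $w\ge0$ such that
$$t(1-w)^2+\lambda w^2\le\mu . \tag{7}$$
It is therefore nondecreasing in $t$ and nonincreasing in $\mu$. For $t>\mu$, equality holds in (7), and
$$t(1-w)=\lambda w+\sqrt{D(t)} . \tag{8}$$
In all cases $\lambda w\le t(1-w)$. Define
$$a_j=\lambda w_je_j^2\le\varepsilon^2(1-w_j),\qquad \theta_j^2=a_j/\sqrt{D_j},\qquad \Gamma=\sum_jt_j(1-w_j)^2\theta_j^2 .$$

**Lemma 4.** *The minimizer $\mu(\lambda)$ exists, is unique and continuous in $\lambda$, and is characterized by $\sum\theta_j^2=R^2$. The number $\Lambda$ and the rule (2) are well defined. At $\mu=\mu(\lambda)$,*
$$\sum_ja_j^2\le\varepsilon^2\Gamma,\qquad \Gamma\le4\Lambda^2-2\Phi(\lambda). \tag{9}$$

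*Proof.* Differentiating the equality in (7) and using (8) gives $\partial_\mu F=R^2-\sum\theta_j^2$. The sum is jointly continuous in $(\lambda,\mu)$. It decreases strictly from $+\infty$ to $0$ as $\mu$ runs over $(\mu_0(\lambda),t_1]$, and vanishes for larger $\mu$. This proves the claims on $\mu(\lambda)$, and shows that $\mu(\lambda)<t_1$.

Comparison with $\mu=\lambda$ and $\mu=t_1$ gives
$$\mu(\lambda)R^2\le\Phi(\lambda)+\lambda M^2\le\min\Big\{\lambda\Big(R^2+\sum e_j^2\Big),\ t_1R^2\Big\}.$$
So $\Phi$ is bounded above, and $\Phi(\lambda)$ and $\mu(\lambda)$ tend to $0$ as $\lambda\to0$. By (7), $\hat f_\lambda$ is continuous at $\lambda=0$. It tends to $0$ as $\lambda\to\infty$, because $w_j\le t_j/(t_j+\lambda)$. Hence the minimum in (2) exists.

By (8), for every $j$,
$$t_j(1-w_j)\theta_j^2=\lambda w_j\theta_j^2+a_j . \tag{10}$$
Thus $a_j\le t_j(1-w_j)\theta_j^2$. Multiplying by $a_j\le\varepsilon^2(1-w_j)$ proves the first part of (9).

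For the second part, keep $\theta$ fixed and consider
$$\mathcal L_\ell(x)=\sum_j\big[t_j\theta_j^2(1-x_j)^2+\ell x_j^2(\theta_j^2+e_j^2)\big].$$
By (10), $w$ minimizes $\mathcal L_\lambda$. The minimum is $\Phi(\lambda)+\lambda M^2$, because equality holds in (7) wherever $\theta_j\ne0$. Let $w'$ be the filter with parameters $\lambda/2$ and $\mu(\lambda/2)$. By (7), $2\mathcal L_{\lambda/2}(w')\le2\Phi(\lambda/2)+\lambda M^2$. On the other hand,
$$\begin{aligned}2\mathcal L_{\lambda/2}(w')&=\mathcal L_\lambda(w')+\sum t_j\theta_j^2(1-w_j')^2\\&\ge\mathcal L_\lambda(w)+\sum t_j\theta_j^2\big[(w_j'-w_j)^2+(1-w_j')^2\big]\ \ge\ \mathcal L_\lambda(w)+\Gamma/2 .\end{aligned}$$
Hence $\Gamma\le4\Phi(\lambda/2)-2\Phi(\lambda)$, which gives (9). ∎

### 6.2 The upper bound

*Proof of Theorem 2(a).* Fix $\|f\|\le R$, take $\mu=\mu(\lambda)$, and put $B(\lambda)^2=\sum t_j(1-w_j)^2f_j^2$. The function $B$ is continuous with $B(0)=0$. For each fixed $\lambda>0$, (7) gives
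$$\lambda\big(\mathbb E\|\hat f_\lambda\|^2-M^2\big)\le\Phi(\lambda)-B(\lambda)^2 . \tag{11}$$
Using $\lambda w_j\le t_j(1-w_j)$ and (9), we also get
$$\operatorname{Var}\big(\lambda\|\hat f_\lambda\|^2\big)=\sum\lambda^2w_j^4(4f_j^2e_j^2+2e_j^4)\le4\varepsilon^2B(\lambda)^2+2\varepsilon^2\Gamma . \tag{12}$$

Let $s>0$ and $x=\Lambda+s\varepsilon$. We bound $\mathbb P(B(\hat\lambda)>x)$, which is zero unless $B$ exceeds $x$ somewhere. In that case let $\lambda$ be the first, deterministic, parameter at which $B(\lambda)=x$. If $\|\hat f_\lambda\|\le M$, then $\hat\lambda\le\lambda$ and so $B(\hat\lambda)\le x$.

Put $\Delta=x^2-\Phi(\lambda)$. Then $\Delta\ge s\varepsilon x\ge s^2\varepsilon^2$, and $\Gamma\le2x^2+2\Delta$ by (9). Chebyshev's inequality with (11) and (12) yields
$$\mathbb P\big(B(\hat\lambda)>x\big)\le\mathbb P\big(\|\hat f_\lambda\|>M\big)\le\frac{8\varepsilon^2x^2+4\varepsilon^2\Delta}{\Delta^2}\le\frac{12}{s^2}.$$
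Integrating in $s$ gives $\mathbb EB(\hat\lambda)\le\Lambda+2\sqrt{12}\,\varepsilon\le\Lambda+7\varepsilon$. Lemma 3 finishes the proof. ∎

### 6.3 The lower bound

We average the biased Cramér–Rao inequality over a prior, as in [13]. Pinsker's Gaussian prior is not supported in the ball. To lose only $O(\varepsilon)$, we modify it so that it lies in a thin shell, using the first coordinate to adjust the norm. In this subsection $C$ denotes absolute constants.

*Proof of Theorem 2(b).* The first inequality is Jensen's. Let $b=\sup_{\|f\|\le R}\|A_n(\mathbb E_f\hat f-f)\|_n$. We may assume $\Lambda>\max(b,\varepsilon)$.

Fix $\lambda$ with $\Phi(\lambda)>0$ and take $\mu=\mu(\lambda)$. By (9), $\Gamma\le4\Lambda^2$. Let $k\ge1$ be the number of indices with $t_j>\mu$. We restrict $f$ to the span of $v_1,\dots,v_k$, and all sums run over these indices. Put
$$\gamma_j=\frac{D_j}{t_j+\lambda}=\mu-\frac{\lambda t_j}{t_j+\lambda}.$$
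Then $\gamma_1\le\gamma_j$. Since $\sqrt{D_j}\le t_j$, we also have $\gamma_j\theta_j^2\le a_j\le\varepsilon^2$.

*Step 1: a differential inequality.* Write $\mathbb E_f\langle\hat f,v_j\rangle=w_jf_j+h_j(f)$. On the open ball $\|f\|<R$ the functions $h_j$ are smooth, and the Cramér–Rao inequality gives
$$\operatorname{Var}_f\langle\hat f,v_j\rangle\ge e_j^2(w_j+\partial_jh_j)^2 .$$
In particular, $h_j$ and $\partial_jh_j$ are bounded there. Add the squared bias to $\lambda\mathbb E_f\|\hat f\|^2$ and expand, using the equality in (7) and (8):
$$b^2+\lambda M^2\ge\mu\|f\|^2+\sum_j\Big[(t_j+\lambda)h_j^2-2\sqrt{D_j}f_jh_j+\lambda e_j^2(w_j+\partial_jh_j)^2\Big].$$
For $j=1$, the bracket is at least $-\gamma_1f_1^2$, and $\lambda w_1^2e_1^2\le\varepsilon^2$. For $j\ge2$, we discard $(\partial_jh_j)^2$ and use $\sqrt{D_j}=a_j/\theta_j^2$. This gives
$$\Phi(\lambda)-b^2\le\varepsilon^2+\mu(R^2-\|f\|^2)+\gamma_1f_1^2-\sum_{j\ge2}\Big[(t_j+\lambda)h_j^2+2a_j\Big(\partial_jh_j-\frac{f_jh_j}{\theta_j^2}\Big)\Big].$$

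Let $\Pi$ be a probability density that vanishes for $\|f\|\ge R$ and is $C^1$ in $(f_2,\dots,f_k)$. Integrate against $\Pi$, integrate by parts, and complete the square in $h_j$. Since $a_j^2/(t_j+\lambda)=\gamma_j\theta_j^4$, we obtain
$$\Phi(\lambda)-b^2\le\varepsilon^2+\mu\,\mathbb E_\Pi(R^2-\|f\|^2)+\gamma_1\mathbb E_\Pi f_1^2+\sum_{j\ge2}\gamma_j\theta_j^4\,\mathbb E_\Pi\Big(\partial_j\log\Pi+\frac{f_j}{\theta_j^2}\Big)^2 . \tag{13}$$

*Step 2: the prior.* Let $G_j\sim N(0,\theta_j^2)$ be independent, and put $X=R^2-\sum G_j^2$. Then
$$\mathbb EX=0,\qquad S^2:=\mathbb EX^2=2\sum\theta_j^4,\qquad \mathbb EX^4=3S^4+48\sum\theta_j^8\le15S^4 .$$
By Hölder's inequality, $\mathbb EX_+=\frac12\mathbb E|X|\ge S/(2\sqrt{15})\ge S/8$.

Let $f'=(f_2,\dots,f_k)$ and $G'=(G_2,\dots,G_k)$, and define
$$\Delta=\min\Big\{\frac S{16},\frac{\varepsilon\Lambda}\mu\Big\},\qquad \chi(f')=(R^2-\Delta-\|f'\|^2)_+ .$$
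We have $X_+-\Delta\le\chi(G')\le|X|+G_1^2$ and $\theta_1^2\le S$. Therefore
$$Z:=\mathbb E\chi(G')^2\ge(S/16)^2,\qquad \mathbb E\chi(G')^4\le CS^4 . \tag{14}$$

Draw $f'$ with density $\chi^2\varphi/Z$, where $\varphi$ is the density of $G'$; for $k=1$ there is nothing to draw. Independently draw $U$ with density $q(u)=(2/\Delta)\sin^2(\pi u/\Delta)$ on $[0,\Delta]$, whose Fisher information is $4\pi^2/\Delta^2$. Set $f_1=(R^2-U-\|f'\|^2)^{1/2}$. The resulting density is
$$\Pi(f)=2(f_1)_+\,q(R^2-\|f\|^2)\,\chi(f')^2\varphi(f')/Z,$$
and it has the properties required in Step 1.

Under $\Pi$ we have $R^2-\|f\|^2=U\le\Delta$ and $f_1^2\le\chi(f')+\Delta$. So $\mathbb E_\Pi f_1^2\le CS$ by (14). For $j\ge2$,
$$\partial_j\log\Pi+\frac{f_j}{\theta_j^2}=-\frac{4f_j}{\chi(f')}-2f_j\frac{q'(U)}{q(U)} .$$
By (14) and Cauchy–Schwarz, the second moment of this expression is at most
$$\frac{32\,\theta_j^2}Z+\frac{32\pi^2}{\Delta^2}\,\frac{\mathbb E[G_j^2\chi(G')^2]}Z\le\frac{C\theta_j^2}{\Delta^2}.$$
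With $T=\sum\gamma_j\theta_j^6$, inequality (13) becomes
$$\Phi(\lambda)-b^2\le\varepsilon^2+\mu\Delta+C\gamma_1S+CT/\Delta^2 . \tag{15}$$

*Step 3: the error terms.* By definition, $\mu\Delta\le\varepsilon\Lambda$. By (9),
$$\gamma_1^2S^2\le2\sum(\gamma_j\theta_j^2)^2\le2\sum a_j^2\le8\varepsilon^2\Lambda^2 .$$
We bound $T$ in two ways. First, $\gamma_j\theta_j^2\le\varepsilon^2$ gives $T\le\varepsilon^2S^2/2$. Second, $t_j>\mu$ gives
$$\gamma_j\theta_j^4=\frac{a_j^2}{t_j+\lambda}\le\frac{\varepsilon^4t_j(1-w_j)^2}{\mu^2},\qquad\text{so}\qquad T\le\frac{\varepsilon^4\Gamma}{\mu^2}\le\frac{4\varepsilon^4\Lambda^2}{\mu^2}.$$
For either value of $\Delta$, it follows that $T/\Delta^2\le128\varepsilon^2$.

Since $\varepsilon<\Lambda$, inequality (15) gives $\Phi(\lambda)-b^2\le C\varepsilon\Lambda$. Taking the supremum over $\lambda$ yields
$$\Lambda-b\le(\Lambda^2-b^2)/\Lambda\le C\varepsilon .\qquad∎$$

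### 6.4 The asymptotic constant

*Proof of Theorem 3.* Put $\bar\mu=(c^{2p}\varepsilon^2)^{1/(1+p)}$. Since $\varepsilon^2=o(\bar\mu)$ and $\beta>1$ is arbitrary in (4), it suffices to prove that $\Lambda_n^2/\bar\mu\to P^2$.

Let $N_n(x)=\#\{j:t_j>x\}$. Lemma 1(a), with $\beta\downarrow1$, gives
$$\varepsilon^2N_n(y\bar\mu)/\bar\mu\to y^{-p}\qquad(y>0). \tag{16}$$
For $0<r\le1$, homogeneity of the filter gives
$$F(r\mu,\mu)=\mu(R^2-rM^2)+\varepsilon^2\sum_j\varphi_r(t_j/\mu),\qquad \varphi_r(t)=\frac rt\Big(\frac{(t-1)_+}{t+\sqrt{(1-r)t+r}}\Big)^2 .$$
The function $\varphi_r(t)$ is jointly continuous, and $0\le\varphi_r(t)\le(r/t)\mathbf 1_{t>1}$. By (16), uniformly on compact subsets of $(0,1]\times(0,\infty)$,
$$F(ry\bar\mu,y\bar\mu)/\bar\mu\to F_\infty(r,y):=y(R^2-rM^2)+y^{-p}H(r). \tag{17}$$
For $0<r<r_*:=R^2/M^2$, the minimizer of $F_\infty(r,\cdot)$ is
$$y_r=\Big(\frac{pH(r)}{R^2-rM^2}\Big)^{1/(1+p)},$$
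and $\sup_{0<r<r_*}F_\infty(r,y_r)=P^2$.

*Upper bound.* Write $\lambda=l\bar\mu$ and fix a small $y_0\in(0,1)$. There are three ranges of $l$.

- If $l\ge1/y_0$, the choice $\mu=\lambda$ gives $\Phi(\lambda)\le\varepsilon^2N_n(\bar\mu/y_0)=(y_0^p+o(1))\bar\mu$, because $M\ge R$.
- If $l\le y_0^{2+p}$, the choice $\mu=y_0\bar\mu$ gives $\Phi(\lambda)\le(y_0R^2+y_0+o(1))\bar\mu$.
- The continuous function $r\mapsto ry_r$ tends to $0$ and $\infty$ at the two ends of $(0,r_*)$. So every remaining $l$ equals $ry_r$ for some $r$ in a fixed compact subinterval. By (17), $\Phi(\lambda)\le(P^2+o(1))\bar\mu$ uniformly in this range.

Letting $y_0\to0$ gives $\limsup\Lambda_n^2/\bar\mu\le P^2$.

*Lower bound.* Fix $r\in(0,r_*)$, and consider $\mu=y_0\bar\mu$ and $\lambda=r\mu$. Each $t_j\in(2\mu,3\mu]$ has $w_j\ge1/4$ and $\sqrt{D_j}\le t_j$, so $\theta_j^2\ge r\varepsilon^2/(36\mu)$. By (16), $\sum\theta_j^2>R^2$ if $y_0$ is small and $n$ is large. By Lemma 4, this means that $\mu(\lambda)>\lambda/r$.

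The function $\mu(\cdot)$ is continuous and bounded. Hence some larger parameter $\lambda_n$ satisfies $\mu(\lambda_n)=\lambda_n/r=:y_n\bar\mu$, with $y_n\ge y_0$. Then
$$\Lambda_n^2\ge F(ry_n\bar\mu,y_n\bar\mu)\ge y_n\bar\mu(R^2-rM^2).$$
The upper bound shows that $(y_n)$ is bounded, so (17) gives $\liminf\Lambda_n^2/\bar\mu\ge F_\infty(r,y_r)$. Taking the supremum over $r$ completes the proof. ∎

## 7 Conclusions

For test functions in the range of the adjoint, Gaussian noise, and nodes satisfying a two-sided sampling inequality, the singular values determine which weak rates a weakly convergent method can have. The parametric rate survives only if each dyadic interval contains a bounded number of singular values. Under a norm constraint, formula (1) gives the minimax error for the semi-discrete test functions up to $O(\nu/\sqrt n)$, and a spectral method attains it.

That method uses $R$ and $\nu$, and we have not studied adaptation to them. We have also not treated the second test class of [1], the absolutely summable combinations of the features $\phi_x$.

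## References

[1] S. Guastavino, G. Santin, F. Marchetti, F. Benvenuto. Weak convergence rates for spectral regularization via sampling inequalities. arXiv preprint, December 2025.

[2] H. Wendland, C. Rieger. Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.* 101 (2005).

[3] R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107 (2007).

[4] R. Tuo, L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

[5] P. J. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31 (2003).

[6] T. T. Cai, M. G. Low, L. H. Zhao. Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13 (2007).

[7] W. Hoeffding. Range preserving unbiased estimators in the multinomial case. *J. Amer. Statist. Assoc.* 79 (1984).

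[8] M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23 (1995).

[9] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51 (2023).

[10] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16 (1980).

[11] V. K. Ivanov. On linear problems which are not well-posed. *Dokl. Akad. Nauk SSSR* 145 (1962).

[12] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38 (2017).

[13] Z. Ben-Haim, Y. C. Eldar. A lower bound on the Bayesian MSE based on the optimal bias function. *IEEE Trans. Inform. Theory* 55 (2009).
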